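# The rigid core of fitted graphs: generic vector data do not determine their graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Daitch, Kelner and Spielman (2009) fit a graph to $n$ vectors in $\mathbb R^d$ by solving a convex program, and conjectured that the solution is unique for generic data. We disprove the conjecture in every dimension, for their hard graphs and for their $\alpha$-soft graphs with any $\alpha<1$. For hard graphs the answer is exact: generic uniqueness holds if and only if $n\le d+2$. For larger $n$, the set of solutions has dimension at most $\binom{n-d-1}{2}$ for almost every dataset, with equality on an open set.

The ambiguity affects learning. After $2d+2$ points are appended to any dataset, every graph on the original points with degrees in a prescribed range is induced by an optimal graph, and label propagation can return any labeling. This persists under small perturbations. Finally, we show that one additional linear program selects a generically unique, sparse solution.

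## 1 Introduction

Graph methods for clustering and semi-supervised learning begin by turning vectors into a graph. One family of constructions obtains the edges by reconstructing each vector from the others (Roweis & Saul, 2000; Daitch et al., 2009; Shekkizhar & Ortega, 2020). The hard and soft graphs of Daitch et al. are appealing members of this family, since they are undirected and need neither a bandwidth nor a neighborhood size. They are also a precursor of graph learning from smooth signals (Kalofolias, 2016).

These graphs minimize a function that is convex but not strictly convex. Daitch et al. proved that some minimizer has at most $(d+1)n$ edges, and that some minimizer is planar when $d=2$. They conjectured that generic data have only one minimizer. The conjecture would make sparsity, planarity and all downstream predictions independent of the solver. To our knowledge, it has remained open.

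We approach it with an idea of Tepper & Willke (2025). They define a search graph as the support of a nonnegative least squares solution, and deduce its navigability from the optimality conditions at the *absent* edges. We apply this reasoning to the program of Daitch et al., where those conditions constrain the geometry of the residuals. We then reverse it: we prescribe the weights and the form of the residuals, and solve for the data.

Our contributions are as follows, with all proofs in the appendix.

- We identify a structure, the *rigid core*, that makes the optimal graph non-unique and survives perturbation. It disproves the conjecture for every $d$ and $\alpha$ (Section 3.1).
- We prove a matching upper bound for hard graphs. This determines when they are generically unique and how large the set of solutions can be (Section 3.2).
- We show that appending a few points makes the hard graph on any dataset essentially arbitrary. We also show that random samples on the line are non-unique with probability tending to one (Section 4).
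- We give a selection rule for which generic uniqueness is true (Section 5).

**Notation.** The matrix $X\in\mathbb R^{n\times d}$, with $n\ge2$, has distinct rows $x_1,\dots,x_n$. A weighting $w$ assigns a real number $w_{ij}=w_{ji}$ to each pair $i\ne j$, and it is a *graph* if $w\ge0$. Its degrees are $\deg_i(w)=\sum_jw_{ij}$. Its Laplacian $L_w$ has the degrees on the diagonal and $-w_{ij}$ elsewhere. We write $[m]=\{1,\dots,m\}$, $\chi_i$ for the indicator vector of node $i$, and $\mathbf 1$ for the all-ones vector. Matrix norms and inner products are Frobenius, and $\binom j2=0$ for $j\le1$.

## 2 Fitting graphs to vectors in Euclidean space

**Definition 1** (Daitch et al., 2009). For $\alpha\in[0,1)$, let $\mathrm{Opt}_\alpha(X)$ be the set of solutions of
$$
\min_{w\ge0}\ F(w)=\tfrac12\|L_wX\|^2\quad\text{s.t.}\quad\sum_i\big(1-\deg_i(w)\big)_+^2\le\alpha n. \tag{1}
$$
For $\alpha=0$, every degree must be at least one, and the solutions are the *hard graphs*. For $\alpha>0$, they are the *$\alpha$-soft graphs*.

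The rows $v_i=\sum_jw_{ij}(x_i-x_j)$ of $V=L_wX$ are the *residuals*. They satisfy
$$
\langle V,X\rangle=\sum_{i<j}w_{ij}\|x_i-x_j\|^2. \tag{2}
$$
Hence $\mathrm{Opt}_\alpha(X)$ is nonempty and compact, and $V\neq0$ for every feasible graph.

We state the conjecture in our own words.

**Conjecture** (Daitch et al., 2009). For almost every $X$, the set $\mathrm{Opt}_\alpha(X)$ is a single graph.

Our counterexamples fill open sets. They therefore also apply if "generic" is read as general position, algebraic independence, or a small random perturbation.

For the lasso, generic uniqueness is a theorem (Tibshirani, 2013). That result does not transfer, because the columns of the design in (1) have small linear dependencies however the data are placed. In rigidity theory, a weighting $\omega$ with $L_\omega X=0$ is called a *stress* (Connelly, 1982). The following count is standard.

**Lemma 1.** The stresses supported on $k$ points that affinely span $\mathbb R^d$ form a space of dimension $\binom{k-d}{2}$.

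Daitch et al. use such dependencies to sparsify a minimizer. The conjecture asks whether, generically, there is never one that can be added to a minimizer without leaving the feasible set.

### 2.1 From absent edges to certificates

The partial derivatives of $F$ are
$$
g_{ij}=\langle v_i-v_j,\ x_i-x_j\rangle .
$$
Given multipliers $z\in\mathbb R^n$, define the *slacks* $S_{ij}=g_{ij}-z_i-z_j$.

**Definition 2.** A graph $w$ and a nonzero vector $z\ge0$ form a *certificate* if:

- **(C1)** $S_{ij}\ge0$ for all $i\ne j$, with equality when $w_{ij}>0$;
- **(C2)** $\deg_i(w)\ge 1-\sqrt{\alpha n}\,z_i/\|z\|$ for all $i$, with equality when $z_i>0$.

**Lemma 2.** A graph is optimal if and only if it belongs to a certificate. Given one certificate, with residuals $V$, multipliers $z$ and slacks $S$, the set $\mathrm{Opt}_\alpha(X)$ is the polytope of graphs $w'$ that have $L_{w'}X=V$, vanish wherever $S_{ij}>0$, and satisfy (C2).

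If the residuals are viewed as velocities, (C1) implies that no pairwise distance decreases. Such fields are the expansive motions of Connelly et al. (2003) and Rote et al. (2003). A set of points with $v_a=\Omega x_a+b$, for a skew-symmetric $\Omega$, moves rigidly and has $g_{ab}=0$ on all its pairs. We will show that so many simultaneous equalities require no coincidence in the data.

## 3 The rigid core

We begin with an example that can be checked by hand. Let $\alpha=0$ and
$$
x_1=(159,61),\quad x_2=(-23,7),\quad x_3=(-57,-27),\quad x_4=(-79,-41),\quad x_5=(839,61).
$$
Take the graph whose nonzero weights are
$$
w_{12}=w_{34}=\tfrac54,\qquad w_{13}=w_{24}=\tfrac34,\qquad w_{14}=w_{23}=\tfrac14,\qquad w_{15}=1 .
$$
With $J(p,q)=(-q,p)$, the residuals are $v_a=Jx_a-(170,0)$ for $a\le4$, and $v_5=(680,0)$. Thus $g_{ab}=0$ for $a,b\le4$, while
$$
(g_{15},g_{25},g_{35},g_{45})=(619480,\ 739976,\ 742424,\ 750720).
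$$
The vector $z=(0,0,0,0,619480)$ completes a certificate. The first four points carry a nonzero stress by Lemma 1. Their mutual weights are positive and their degrees exceed one, so adding any small multiple of this stress gives another hard graph.

The next definition isolates what makes the example work.

**Definition 3.** A certificate $(w,z)$ has a *rigid core* $K\subset[n]$ if:

1. the points of $K$ affinely span $\mathbb R^d$, every pair in $K$ has positive weight, and every node of $K$ has degree greater than one;
2. $z_i>0$ for every $i\notin K$;
3. the edges not contained in $K$ form a forest $E$ on $[n]$, each tree of which has exactly one node of $K$;
4. $S_{ij}>0$ for every absent edge.

By (C2), the multipliers vanish on $K$. By (C1), $g_{ab}=0$ for all $a,b\in K$.

**Lemma 3** (Stability). Suppose that $X^0$ has a certificate $(w^0,z^0)$ with rigid core $K$. Then every $X$ near $X^0$ has a certificate with rigid core $K$, which depends continuously on $X$ and equals $(w^0,z^0)$ at $X^0$. Moreover,
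$$
\dim\mathrm{Opt}_\alpha(X)=\binom{|K|-d}{2}.
$$

The example and Lemma 3 already refute the conjecture for hard graphs in the plane.

### 3.1 Non-uniqueness

A soft graph may disconnect an outlier altogether, so one distant point no longer suffices to pull on the core. We replace it with a path that is too long for the budget to discard.

**Lemma 4** (Tails). Let $B\ge0$ and $\ell=\lfloor B\rfloor+1$. There are a weight $u\in(0,1]$, multipliers $z_1,\dots,z_\ell>0$, and points $0=r_0<r_1<\dots<r_\ell$ on the line, depending continuously on a parameter $\beta\ge0$, with the following properties.

Join consecutive points with weight $u$, and let $\nu_1,\dots,\nu_\ell$ be the residuals of nodes $1,\dots,\ell$. Set $T=ur_1$, $\nu_0=-\beta T$ and $z_0=0$. Then:

- (a) $\deg_i=1-\sqrt B\,z_i/\|z\|$ for $1\le i\le\ell$;
- (b) $\nu_0<\nu_1<\dots<\nu_\ell$;
- (c) $(\nu_j-\nu_i)(r_j-r_i)\ge z_i+z_j$ for $0\le i<j\le\ell$, with equality exactly when $j=i+1$.

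Here $T$ is the force with which the tail pulls on node $0$. Given a weighted clique, we can solve a linear equation for positions whose residuals under this pull are rigid. This leads to our main result.

**Theorem 1.** Let $d\ge1$, $\alpha\in[0,1)$ and $(1-\alpha)n>d+2$. Put $k=n-\lfloor\alpha n\rfloor-1$. There is a nonempty open set of datasets $X\in\mathbb R^{n\times d}$ on which
$$
\dim\mathrm{Opt}_\alpha(X)=\binom{k-d}{2}\ge1
$$
and some optimal graph contains a clique on $k$ nodes.

For fixed $d$ and $\alpha$, these datasets have both an optimal graph with $O(n)$ edges and one with $\Omega(n^2)$ edges. Every graph in the relative interior of the optimal polytope contains the clique.

### 3.2 From counterexamples to a sharp threshold

Genericity does impose one restriction. Where the optimal value is differentiable in $X$, the difference of two optimal graphs is a stress of the residuals as well as of the data. A similar transfer of stresses appears in the work of Connelly (2005) on global rigidity. Combining it with Lemma 2 gives an upper bound.

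**Theorem 2.** For all $n$, $d$ and $\alpha$, almost every $X\in\mathbb R^{n\times d}$ satisfies
$$
\dim\mathrm{Opt}_\alpha(X)\le\binom{n-d-1}{2}.
$$

When $\alpha=0$, Theorem 1 has $k=n-1$ and the two results meet.

**Corollary 1.** The hard graph is unique for almost every $X\in\mathbb R^{n\times d}$ if and only if $n\le d+2$. For every $n\ge d+3$, the bound of Theorem 2 is attained on a nonempty open set.

## 4 Connecting non-uniqueness to learning

Non-uniqueness would matter little if all optimal graphs were similar, or if a core needed a special shape. In fact, any dataset can be placed inside a core.

**Theorem 3.** Let $y_1,\dots,y_m\in\mathbb R^d$ be distinct, with $m\ge2$. Let $\alpha\in[0,1)$, $\Delta\ge1$ and $0<\eta\le1/m$. One can append at most
$$
2d+2+\frac{\alpha}{1-\alpha}(m+d+1)
$$
points so that the following holds for every $X$ in a neighborhood of the enlarged dataset.

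For **every** graph $H$ on $[m]$ with degrees in $[1,\Delta]$, some connected graph in $\mathrm{Opt}_\alpha(X)$ coincides with $H$ on $[m]$ and joins each node of $[m]$ to the appended nodes with total weight $\eta$.

For hard graphs, $2d+2$ points suffice regardless of $m$. Consider now the label propagation rule of Zhu et al. (2003), which extends $\pm1$ labels harmonically over the graph and predicts by sign.

**Corollary 2.** Take $\Delta=m$ in Theorem 3, and label any subset of $[m]$ so that both labels occur. For every assignment of labels to the rest of $[m]$, there is an optimal graph on which label propagation returns that assignment.

On the line, no appended points are needed, because a local pattern of gaps forces non-uniqueness.

**Theorem 4.** Let $x_1<\dots<x_n$ be real numbers with gaps $h_i=x_{i+1}-x_i$. Then $\dim\mathrm{Opt}_0(X)$ is at least the number of indices $1\le j\le n-4$ with
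$$
8\max(h_{j+2},h_{j+3})<\min(h_j,h_{j+1}). \tag{3}
$$
If the points are i.i.d. from a density that is continuous and positive on some interval, then $\dim\mathrm{Opt}_0(X)=\Omega(n)$ with probability tending to one.

## 5 Selecting a unique sparse graph

Since $\mathrm{Opt}_\alpha(X)$ is a polytope with an explicit description, we can optimize over it a second time. Fix $\sigma>0$ and reward edges by their Gaussian kernel similarity:
$$
\max_{w\in\mathrm{Opt}_\alpha(X)}\ \sum_{i<j}w_{ij}\exp\big(-\|x_i-x_j\|^2/\sigma^2\big). \tag{4}
$$
Given a certificate for (1), this is a linear program. It respects relabelings and isometries of the data.

**Theorem 5.** For all $n$, $d$, $\alpha$ and $\sigma$, and almost every $X$, Problem (4) has exactly one solution. This solution has at most $(d+1)n$ edges.

## 6 Conclusions and future work

The optimality conditions at absent edges allow part of a dataset to behave as a rigid body. The objective is blind to stresses inside that part, and perturbing the data does not remove it. This disproves the uniqueness conjecture for every dimension and every softness parameter, and gives the exact threshold for hard graphs. A fitted graph is therefore well defined only together with a selection rule, such as (4).

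Two finer questions remain. For soft graphs, we have not decided the sample sizes $d+3\le n\le(d+2)/(1-\alpha)$. For i.i.d. data with an everywhere positive density and $d\ge2$, Theorem 1 gives non-uniqueness with positive probability for each large $n$. We do not know whether this probability tends to one, as it does for hard graphs on the line.

## A Proofs for Section 2

**Proof of Lemma 1.** The map $\omega\mapsto L_\omega$ identifies weightings on $k$ nodes with symmetric $k\times k$ matrices that annihilate $\mathbf 1$. The stresses are those that also annihilate the $d$ coordinate columns. They correspond to symmetric forms on a space of dimension $k-d-1$, and these forms have dimension $\binom{k-d}{2}$. ∎

**Proof of Lemma 2.** *Necessity.* Let $w$ be optimal. KKT multipliers exist, because the constraints are linear for $\alpha=0$ and Slater's condition holds for $\alpha>0$. They give (C1) for some $z\ge0$. For $\alpha=0$ they also give $z_i(\deg_i-1)=0$. For $\alpha>0$ they give $z_i=2\mu(1-\deg_i)_+$, where $\mu\ge0$ is the multiplier of the budget.

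Summing (C1) with weights $w_{ij}$ yields
$$
\sum_iz_i\deg_i=\sum_{i<j}w_{ij}g_{ij}=\|V\|^2>0,
$$
so $z\ne0$. For $\alpha>0$, this forces $\mu>0$ and a tight budget. In both cases (C2) follows.

*Sufficiency.* Let $(w,z)$ be a certificate. By (C2), $w$ is feasible. For any feasible $w'$, Cauchy–Schwarz gives
$$
\sum_iz_i\deg_i(w')\ \ge\ \sum_iz_i-\sum_iz_i\big(1-\deg_i(w')\big)_+\ \ge\ \sum_iz_i-\sqrt{\alpha n}\,\|z\|\ =\ \sum_iz_i\deg_i(w),
$$
with equality throughout exactly when $w'$ satisfies (C2). Expanding the quadratic and using (C1),
$$
F(w')-F(w)=\tfrac12\|L_{w'}X-V\|^2+\sum_{i<j}S_{ij}w'_{ij}+\sum_iz_i\big(\deg_i(w')-\deg_i(w)\big). \tag{5}
$$
All three terms are nonnegative, so $w$ is optimal. They vanish together exactly on the set described in the lemma. This set is a polyhedron, and it is bounded by (2). ∎

## B Proofs for Section 3

**Proof of Lemma 3.** Write $w^0=c^0+u^0$, with $c^0$ supported on the pairs of $K$ and $u^0$ on $E$. Let $A_X$ be the linear map $c\mapsto L_cX$ on signed weightings of the pairs of $K$. Let $\Pi_X$ be the orthogonal projection onto the complement of its range.

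The points of $K$ still span affinely when $X$ is near $X^0$. By Lemma 1, $A_X$ has constant rank there, so $\Pi_X$ and the pseudoinverse $A_X^+$ are continuous. Note that $\Pi_X$ does not change the rows outside $K$.

*Step 1 (a reduced problem).* Consider
$$
\min_{u\in\mathbb R^E}\ \tfrac12\|\Pi_XL_uX\|^2\quad\text{s.t.}\quad\sum_{i\notin K}\big(1-\deg_i(u)\big)_+^2\le\alpha n. \tag{6}
$$
The map $u\mapsto\Pi_XL_uX$ is injective. Indeed, if its value is zero, the row of a leaf outside $K$ forces the weight of that leaf's edge to vanish. Deleting such leaves repeatedly exhausts $E$.

Thus (6) minimizes a positive definite quadratic form, continuous in $X$, over a fixed nonempty closed convex set. Its minimizer $u(X)$ is unique and continuous. Put $V(X)=\Pi_XL_{u(X)}X$, and compute $g_{ij}$ from $V(X)$. For $ij\in E$, these are the partial derivatives of the objective in (6).

At $X^0$, the residual matrix of $w^0$ is orthogonal to the range of $A_{X^0}$, because $g_{ab}=0$ on $K$. It therefore equals $\Pi_{X^0}L_{u^0}X^0$. Since the slacks vanish on $E$, the calculation (5) shows that $u(X^0)=u^0$.

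*Step 2 (multipliers).* As in Lemma 2, the KKT conditions of (6) give $z(X)\ge0$, zero on $K$, with $g_{ij}=z_i+z_j$ on $E$. These equations determine $z(X)$ recursively from the roots in $K$. Hence $z(X)$ is continuous and $z(X^0)=z^0$. It remains positive outside $K$, and the KKT conditions then give (C2) outside $K$.

*Step 3 (weights in the core).* The matrix $V(X)-L_{u(X)}X$ lies in the range of $A_X$. Define
$$
c(X)=c^0+A_X^+\big(V(X)-L_{u(X)}X-A_Xc^0\big),\qquad w(X)=c(X)+u(X).
$$
Then $L_{w(X)}X=V(X)$, the weighting $w(X)$ is continuous, and $w(X^0)=w^0$.

The slacks vanish on $E$ by Step 2. They vanish on the pairs of $K$ because $V(X)$ is orthogonal to the range of $A_X$. The remaining requirements are positive edge weights, degrees above one on $K$, and positive slacks on absent edges. These hold strictly at $X^0$, and so they persist.

*Step 4 (dimension).* By Lemma 2, any optimal graph differs from $w(X)$ by a stress supported on $E$ and the pairs of $K$. The injectivity in Step 1 shows that its part on $E$ is zero. Conversely, adding any small stress on $K$ preserves feasibility and residuals. Lemma 1 gives the dimension. ∎

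**Proof of Lemma 4.** If $B<1$, take $u=1-\sqrt B$ and $z_1=1$. If $B\ge1$, choose $u\in(0,\frac12)$ with
$$
(\ell-1)(1-2u)^2+(1-u)^2=B.
$$
This is possible because the left side goes from $\ell>B$ to $\frac14<B$. Then put $z_i=1-\deg_i>0$. In both cases (a) holds.

Set $T_{\ell+1}=0$ and minimize
$$
\tfrac\beta2T_1^2+\tfrac12\sum_{i=1}^\ell(T_i-T_{i+1})^2-u\sum_{i=1}^\ell(z_{i-1}+z_i)\log T_i
$$
over $T_1,\dots,T_\ell>0$. This function has a positive definite Hessian, and it diverges at the boundary and at infinity. Its minimizer is therefore unique and continuous in $\beta$.

Define $r_i-r_{i-1}=T_i/u$. Then $T=T_1$ and $\nu_i=T_i-T_{i+1}$ for $i\ge1$. Stationarity reads
$$
(\nu_i-\nu_{i-1})(r_i-r_{i-1})=z_{i-1}+z_i>0\qquad(1\le i\le\ell).
$$
This proves (b) and the equalities in (c). For $j\ge i+2$, expand $(\nu_j-\nu_i)(r_j-r_i)$ into products of increments. The diagonal products sum to at least $z_i+z_j$, and the other products are positive. ∎

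**Proof of Theorem 1.** The hypothesis gives $k\ge d+2$. By Lemma 3, it suffices to construct one dataset with a rigid core $K=[k]$.

*Step 1 (weights).* On $K$, add the unit-weight path $1,2,\dots,k$ to the unit-weight complete graph. All weights are positive and all degrees exceed one. Let $P$ be the Laplacian of the path. On $\mathbf 1^\perp$, the total Laplacian $L$ equals $P+kI$, and we write $L^{-1}$ for its inverse there. Put $f=\chi_1-\mathbf 1/k$. We need two facts.

First, $L^{-1}f,\dots,L^{-d}f$ are linearly independent. For $0\le j\le k-2$, the last nonzero entry of $(P+kI)^j\chi_1$ is in position $j+1$. These vectors and $\mathbf 1$ are therefore independent. Their projections $L^jf$ onto $\mathbf 1^\perp$ are then independent, and we apply $L^{-d}$ to the first $d$ of them.

Second, the entries of $L^{-1}f$ strictly decrease. The vector $\zeta=L^{-1}f+\mathbf 1/k^2$ solves $(P+kI)\zeta=\chi_1$. Summing rows gives
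$$
\zeta_a-\zeta_{a+1}=k\sum_{b>a}\zeta_b\quad(1\le a<k),\qquad k\sum_b\zeta_b=1.
$$
By backward induction, all entries have the sign of $\zeta_k$. The last equation makes this sign positive, and the claim follows.

*Step 2 (positions).* Let $e$ be the first coordinate vector of $\mathbb R^d$. Let $J$ be the skew-symmetric matrix with $J_{j+1,j}=1$, $J_{j,j+1}=-1$ and all other entries zero. For small $\varepsilon\ge0$, define
$$
Y=\sum_{j\ge0}\varepsilon^j\,\big(L^{-(j+1)}f\big)\,(J^je)^\top\in\mathbb R^{k\times d}.
$$
The series converges and satisfies
$$
LY=fe^\top+\varepsilon YJ^\top. \tag{7}
$$
Column $j$ of $Y$ is $\varepsilon^{j-1}\big(L^{-j}f+O(\varepsilon)\big)$ and is orthogonal to $\mathbf 1$. By Step 1, for small $\varepsilon>0$ the rows $y_1,\dots,y_k$ affinely span $\mathbb R^d$ and have strictly decreasing first coordinates.

*Step 3 (the tail).* Apply Lemma 4 with $B=\alpha n$ and
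$$
\beta=1/k-\varepsilon\langle Jy_1,e\rangle,
$$
which is positive for small $\varepsilon$. Place the core at $x_a=Ty_a$ and the $\ell=n-k$ tail nodes at $x_1+r_ie$. Core node $1$ serves as node $0$ of the tail. Set the multipliers to zero on $K$.

Condition (C2) holds by Lemma 4(a). The tail residuals are $\nu_ie$. The tail contributes $-Te$ to the residual of core node $1$, so (7) gives
$$
v_a=\varepsilon Jx_a-(T/k)\,e\qquad(a\in K).
$$

*Step 4 (slacks).* Since $J$ is skew-symmetric, the slacks vanish on $K$. We have $\langle v_1,e\rangle=-\beta T=\nu_0$. Lemma 4(c) therefore covers all pairs among core node $1$ and the tail, with zero slack exactly on the edges.

It remains to consider a core node $a\ne1$ and tail node $i$. At $\varepsilon=0$, their slack is
$$
(\nu_i-\nu_0)\big(r_i+T\langle y_1-y_a,e\rangle\big)-z_i\ >\ (\nu_i-\nu_0)\,r_i-z_i\ \ge\ 0.
$$
By continuity, it stays positive for small $\varepsilon>0$. For such $\varepsilon$, we have a certificate with rigid core $K$. ∎

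**Proof of Theorem 2.** Let $\varphi(X)$ be the optimal value of (1). It is locally bounded, so by (2) the optimal graphs are locally bounded too. Locally, $\varphi$ is thus the minimum of a uniformly Lipschitz family of functions. By Rademacher's theorem, it is differentiable almost everywhere.

Fix an $X$ where $\varphi$ is differentiable and any $d+1$ or fewer points are affinely independent. If $n\le d+1$, there is no nonzero stress, and Lemma 2 gives uniqueness. Assume $n\ge d+2$ and fix a certificate.

*Step 1 (a common kernel).* For each optimal $w$, the smooth function $X'\mapsto\frac12\|L_wX'\|^2$ lies above $\varphi$ and touches it at $X$. Its gradient $L_wV$ therefore equals $\nabla\varphi(X)$. So for any two optimal graphs, $N=L_w-L_{w'}$ satisfies
$$
N\mathbf 1=0,\qquad NX=0,\qquad NV=0.
$$
Put $b_i=\langle v_i,x_i\rangle-z_i$ and $S_{ii}=-2z_i$. Then, for all $i$ and $j$,
$$
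S_{ij}=b_i+b_j-\langle v_i,x_j\rangle-\langle x_i,v_j\rangle. \tag{8}
$$
By Lemma 2, $N_{ij}S_{ij}=0$ for all $i,j$, including $i=j$. Summing over $j$ and using (8) gives $(Nb)_i=0$. Hence every such $N$ annihilates the space $U$ spanned by $\mathbf 1$, $b$, and the columns of $X$ and $V$.

*Step 2 (counting).* If $\dim U\ge d+2$, the symmetric matrices that annihilate $U$ form a space of dimension at most $\binom{n-d-1}{2}$, as required.

Otherwise, $U$ is spanned by $\mathbf 1$ and the columns of $X$. By (8), each row of $S$ is then an affine function of $x_j$, so a nonzero row has at most $d$ zero entries. Row $i$ of $N$ is an affine dependency supported on $\{j:S_{ij}=0\}$. It therefore vanishes whenever row $i$ of $S$ is nonzero.

Choose $p$ with $z_p>0$. Row $p$ of $S$ is nonzero, and every zero row $i$ has $S_{pi}=0$. So $S$ has at most $d$ zero rows. By symmetry, every row of $N$ is supported on their indices. These points are affinely independent, so $N=0$ and the optimal graph is unique. ∎

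Corollary 1 follows from Theorems 1 and 2 with $\alpha=0$.

## C Proofs for Section 4

**Proof of Theorem 3.** Translating and scaling the data does not change $\mathrm{Opt}_\alpha$, so assume $\|y_a\|\le1$. Let $\ell$ be the least positive integer with
$$
(d+1)\ell>\alpha\big(m+(d+1)(\ell+1)\big).
$$
We append $(d+1)(\ell+1)$ points, and let $n$ be the new total. Minimality gives
$$
(1-\alpha)(d+1)(\ell-1)\le\alpha(m+d+1),
$$
which is the stated bound on the number of points. It also gives $B:=\alpha n/(d+1)\in[\ell-1,\ell)$.

*Step 1 (a frame).* Let $s_0,\dots,s_d$ be unit vectors with $\langle s_i,s_j\rangle=-1/d$ for $i\ne j$. Put $R=4d\Delta/\eta$. Place *anchors* at $Rs_i$, and join every two anchors with weight $3$.

Take the tail of Lemma 4 for this $B$ and $\beta=0$. Multiplying its positions by $t>0$ and its multipliers by $t^2$ preserves that lemma, so we may arrange $T=3(d+1)R$. Attach a copy to each anchor $i$, with nodes at $(R+r_j)s_i$. Each anchor now has residual $3(d+1)Rs_i-Ts_i=0$. Let $K$ consist of $[m]$ and the anchors.

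*Step 2 (inserting $H$).* The barycentric coordinates of $y_a$ with respect to the anchors are
$$
\lambda_{ia}=\frac{1+d\langle s_i,y_a\rangle/R}{d+1}\in\Big[\frac{1-\theta}{d+1},\ \frac{1+\theta}{d+1}\Big],\qquad\theta=\frac{\eta}{4\Delta}\le\frac18 .
$$
Write $\lambda_i=(\lambda_{ia})_{a\in[m]}$. Let $Q$ be the matrix with columns $\chi_a-\sum_i\lambda_{ia}\chi_{\text{anchor }i}$. Each column is an affine dependency. Hence $QMQ^\top$ is the Laplacian of a stress on $K$ for every symmetric $m\times m$ matrix $M$.

Add the stress with $M=L_H+\eta I$ to the frame, and call the result $w^H$. Its weights on $[m]$ are those of $H$. The weight between $a$ and anchor $i$ is
$$
(M\lambda_i)_a\ \ge\ \frac{\eta(1-\theta)-2\Delta\theta}{d+1}\ >\ 0,
$$
and these weights sum over $i$ to $(M\mathbf 1)_a=\eta$. The weight between anchors $i$ and $j$ is
$$
3-\lambda_i^\top M\lambda_j\ \ge\ 3-m\eta\ \ge\ 2.
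$$
Thus $w^H$ is a connected graph. On $K$, its residuals are zero and its degrees exceed one.

*Step 3 (the certificate).* Use the multipliers of Lemma 4 on each tail, and zero on $K$. Condition (C2) holds because $\alpha n=(d+1)B$. The slacks vanish on $K$, and Lemma 4(c) covers the pairs within each tail together with its anchor.

Consider node $j$ of tail $i$ and a point $x$ of $K$ other than anchor $i$. Since $\langle s_i,x\rangle<R$,
$$
g=\nu_j\big(R+r_j-\langle s_i,x\rangle\big)>\nu_jr_j\ge z_j .
$$
For nodes $j$ and $j'$ of different tails, the negative inner product between their directions gives
$$
g>\nu_jr_j+\nu_{j'}r_{j'}\ge z_j+z_{j'}.
$$
So $w^H$ belongs to a certificate. If $H^0$ is the complete graph with weights $1/(m-1)$, then the certificate of $w^{H^0}$ has rigid core $K$.

*Step 4 (perturbation).* Lemma 3 extends $w^{H^0}$ to a continuous family $w(X)$ of optimal graphs. Form $Q_X$ from the barycentric coordinates at $X$. Add to $w(X)$ the stress with Laplacian
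$$
Q_X\big(L_H+\eta I-(L_{w(X)})_{[m]\times[m]}\big)Q_X^\top .
$$
The result has the same residuals and tail weights as $w(X)$, and its Laplacian block on $[m]$ is $L_H+\eta I$. It is jointly continuous in $(X,H)$ and equals $w^H$ at the unperturbed dataset.

The admissible graphs $H$ form a compact set. So, on one neighborhood and for all $H$, the weights between $[m]$ and the anchors stay positive, and those between anchors stay above one. The result is then a connected feasible graph with the optimal residuals. ∎

**Proof of Corollary 2.** Let $H$ join all labeled nodes to each other with weight one. Join each other node of $[m]$, with weight one, to a single labeled node that has the desired label. All degrees lie in $[1,m]$.

On the graph given by Theorem 3, the harmonic extension takes values in $[-1,1]$. At an unlabeled node of $[m]$, its product with the desired label is therefore at least $(1-\eta)/(1+\eta)>0$. ∎

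**Proof of Theorem 4.** Take a hard graph $w$, and define
$$
T_i=\sum_{a\le i<b}w_{ab}(x_b-x_a)\ge0\qquad(0\le i\le n).
$$
Then $v_i=T_{i-1}-T_i$. By (C1), $v_i$ is nondecreasing in $i$, so $T_i$ is concave in $i$.

The path with weight $u_i=T_i/h_i$ on the pair $\{i,i+1\}$ has the same residuals as $w$. Its degrees are no smaller, because $u_i\ge\sum_{b>i}w_{ib}$ and $u_{i-1}\ge\sum_{a<i}w_{ai}$. So this path is a hard graph.

Suppose that (3) holds, and put $h=\min(h_j,h_{j+1})$. Since $u_j+u_{j+1}\ge1$, one of $T_j$ and $T_{j+1}$ is at least $h/2$. Concavity and $T_{j+4}\ge0$ give $T_{j+2},T_{j+3}\ge h/8$. Hence $u_{j+2},u_{j+3}>1$.

Now add weight $t$ to the pair $\{j+2,j+4\}$, and subtract $t(h_{j+2}+h_{j+3})/h_i$ from $u_i$ for $i=j+2,j+3$. This preserves every $T_i$, and it preserves feasibility for small $t>0$. Different indices $j$ create different new edges, so these directions are linearly independent. This proves the first claim.

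For the second, choose an interval on which the density is positive and varies by a factor of at most two. With probability tending to one, it contains the order statistics in a fixed range of $\Omega(n)$ consecutive ranks. On this interval, the distribution function changes ratios of gaps by a factor of at most two. It maps the sample to a uniform sample, whose gaps are i.i.d. exponential variables up to a common factor.

Split the range into disjoint blocks of four gaps. Independently and with a fixed positive probability, the exponential variables of each block satisfy (3) with $16$ in place of $8$. The law of large numbers completes the proof. ∎

## D Proof for Section 5

**Proof of Theorem 5.** Put $p=\binom n2$. By Lemma 2, the polytope $\mathrm{Opt}_\alpha(X)\subset\mathbb R^p$ is defined by constraints on the entries of $L_wX$, the degrees, and the individual weights. Their coefficient rows come from a fixed finite list, with entries polynomial in $X$.

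Suppose that (4) has several solutions. Then its objective is constant along an edge of the polytope. The direction of that edge spans the kernel of $p-1$ independent rows from the list. It is therefore parallel to the vector $\omega(X)\ne0$ of their signed maximal minors, which is polynomial in $X$. Thus $X$ is a zero of
$$
\psi(X)=\sum_{i<j}\omega_{ij}(X)\exp\big(-\|x_i-x_j\|^2/\sigma^2\big),
$$
for one of finitely many polynomial vectors $\omega\not\equiv0$.

No such $\psi$ vanishes identically. To see this, choose $X^*$ with $\omega(X^*)\neq0$ and with all pairwise distances distinct. Then $\psi(tX^*)$ is a sum of polynomials in $t$, not all zero, multiplied by $\exp(-c_{ij}t^2)$ with distinct constants $c_{ij}$. As $t\to\infty$, the nonzero term with the smallest $c_{ij}$ dominates. Since $\psi$ is real analytic, its zero set has measure zero. This proves uniqueness almost everywhere.

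The edge count follows by the argument of Daitch et al. If the unique solution $w$ had more than $(d+1)n$ edges, some nonzero weighting $\omega$ on its support would satisfy the $(d+1)n$ equations $L_\omega X=0$ and $\deg_i(\omega)=0$. For small $t>0$, both $w+t\omega$ and $w-t\omega$ would lie in $\mathrm{Opt}_\alpha(X)$. One of them would be at least as good as $w$ in (4), contradicting uniqueness. ∎
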